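# A short proof of Smirnov's existence theorems for a nonconvex problem of the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of three existence theorems of G. V. Smirnov. They concern scalar autonomous Lagrangians of superlinear growth whose graphs in the velocity touch each supporting line at most twice, under a first- or second-order condition in the state variable. The proof uses Tonelli's theorem and one comparison with a broken line.

Mathematics Subject Classification number: 49J05

## 1 Introduction

We study the problem

$$\int_a^b L(x(t),\dot x(t))\,dt\to\inf,\qquad x(a)=A,\quad x(b)=B, \tag{1}$$

over absolutely continuous functions $x:[a,b]\to\mathbb R$. The Lagrangian $L(y,u)$ grows superlinearly in $u$ and need not be convex. Smirnov [9] found three sufficient conditions for the infimum to be attained. His proof passes to a time optimal problem, applies necessary conditions for differential inclusions, and expands implicitly defined switching times to second and third order. The third-order step is done by computer algebra.

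We prove all three theorems directly. Suppose that at some instant a minimizer of the convexified problem mixes two velocities $u_1<u_2$. Keep these two numbers fixed, and let $\alpha(y)+\beta(y)u$ be the chord of $L(y,\cdot)$ through them. The integral of $\beta(x)\dot x$ depends only on the endpoints. Up to a negligible error, comparing the minimizer with a broken line of slopes $u_1,u_2$ therefore amounts to comparing integrals of $\alpha$. The broken line can pass above or below, so $\alpha'$ must vanish, which is exactly what Smirnov's main hypothesis forbids. The next Taylor term of the same inequality gives his other two theorems.

Earlier work offers two other routes. Aubert and Tahraoui [1, 2] and Raymond [8] argue from optimality conditions for the convexified problem. To use its Euler equation here, one must differentiate the convex envelope and, since no upper growth bound is assumed, first establish regularity of the minimizer. Fusco, Marcellini and Ornelas [7] and Celada and Perrotta [3, 4] instead modify a minimizer of the convexified problem, and they treat much less regular Lagrangians; see also Zagatti [10].

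The second route, and [4] in particular, is the closest to ours. From it we take the idea that the linear part of an affine piece of the envelope is a boundary term, while the intercept decides on which side to perturb. The comparison with a trajectory having one switch is already in [9], and Lemma 3 below is a special case of Danskin's theorem [6], which we prove directly.

Our simplification is to use a chord with fixed abscissas in place of the affine piece of the envelope, whose endpoints move with $y$. The functions $\alpha$, $\beta$ and the competitors are then explicit. We need no Euler equation or maximum principle, no regularity theorem, no implicit functions, no measurable selections, and no Lyapunov or covering argument.

Below, $L_y$ stands for $\partial L/\partial y$, and $\bar L(y,\cdot)$ is the greatest convex minorant of $L(y,\cdot)$.

## 2 Main results and examples

As in [9], let $H(y,u,p,q)=(p+qu)/L(y,u)$. Our standing hypothesis, condition (C₀), has three parts:

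1. $L$ and $L_y$ are continuous on $\mathbb R^2$;
2. $L(y,u)\ge c(1+|u|)^{1+\epsilon}$ on $\mathbb R^2$, for some $c,\epsilon>0$;
3. for each $y$ and each $(p,q)\ne(0,0)$, the function $H(y,\cdot,p,q)$ has at most two global maximum points.

We call $u_1<u_2$ a *contact pair at $y$* if both points maximize $H(y,\cdot,p,q)$ for some $(p,q)\neq(0,0)$.

Condition (C) of [9] requires in addition that $L$ be of class $C^2$ and that $\partial^2H/\partial u^2<0$ at the maximum points. The following statements therefore include Theorems 1–3 of [9].

**Theorem 1** *Let (C₀) hold, and suppose that*

$$u_2L_y(y,u_1)\ne u_1L_y(y,u_2) \tag{2}$$

*for every $y$ and every contact pair at $y$. Then the infimum in (1) is attained.*

**Theorem 2** *Let (C₀) hold for $L(y,u)=f(y)+g(u)$, where $f\in C^2(\mathbb R)$ and $f''<0$ at every zero of $f'$. Then the infimum in (1) is attained.*

**Theorem 3** *Let (C₀) hold for $L(y,u)=f(y)g(u)$, where $f,g>0$, $f\in C^2(\mathbb R)$, and $f''<0$ at every zero of $f'$. Suppose that*

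$$u_2g(u_1)\ne u_1g(u_2) \tag{3}$$

*for every contact pair. Then the infimum in (1) is attained.*

Nonsmooth variants of the examples in [9] are obtained with $g(u)=1+|1-u^2|$. Theorem 1 applies to $(1+e^y)g(u)$. With $f(y)=1+1/(1+y^2)$, Theorems 2 and 3 apply to $f(y)+g(u)$ and $f(y)g(u)$, respectively. In each case the only contact pair is $-1,1$. Condition (C₀) alone is not sufficient: for the Bolza-type example $y^2+g(u)$ with $A=B=0$, the infimum $b-a$ is not attained.

## 3 Reduction to a local inequality

In this section we assume only (C₀). We use Tonelli's theorem in its textbook form [5, Theorem 16.2]: *if $\Lambda(y,u)$ is continuous, convex in $u$, and bounded below by $c|u|^r$ with $c>0$ and $r>1$, then $\int_a^b\Lambda(x,\dot x)\,dt$ attains its minimum among absolutely continuous functions with prescribed endpoints.*

The theorem applies to $\bar L$. The lower bound in (C₀) is convex, so it also holds for $\bar L$. Continuity follows from the usual formulas

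$$\bar L(y,v)=\inf_{\substack{0\le\lambda\le1\\ \lambda w_1+(1-\lambda)w_2=0}}\bigl[\lambda L(y,v+w_1)+(1-\lambda)L(y,v+w_2)\bigr]=\sup_q\,\min_u\,\bigl[L(y,u)+q(v-u)\bigr].$$

Indeed, the growth condition locally confines the inner minimum to a compact set, so $\bar L$ is both an infimum and a supremum of continuous functions.

Let $x$ minimize $\int_a^b\bar L(x,\dot x)\,dt$ under the boundary conditions of (1), and put

$$E=\{t\in(a,b):\ \dot x(t)\text{ exists and }\bar L(x(t),\dot x(t))<L(x(t),\dot x(t))\}.$$

Since $\bar L\le L$, the function $x$ solves (1) if $E$ has measure zero. This is what we shall prove.

Fix a point $t_0\in E$, if there is one. The hypotheses are invariant under translations of $t$ and $y$, so we may take $t_0=0$ and $x(0)=0$. Write $v=\dot x(0)$.

**Lemma 1** *There are numbers $p,q$ and a contact pair at $0$ with $u_1<v<u_2$ such that $L(0,u)\ge p+qu$ for all $u$, with equality exactly at $u_1$ and $u_2$.*

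*Proof.* Let $p+qu$ be a supporting line of $\bar L(0,\cdot)$ at $v$. Then $d(u)=L(0,u)-p-qu$ is nonnegative, and $d(v)>0$.

Suppose that $d$ has no zero to the right of $v$. Then $d>0$ on $[w,\infty)$ for some $w<v$. By superlinear growth there is $\delta>0$ such that $d(u)\ge\delta(u-w)$ for $u\ge w$, and hence for all $u$. This gives $\bar L(0,v)\ge p+qv+\delta(v-w)$, contrary to the choice of the line. In the same way, $d$ has a zero to the left of $v$.

Finally, $(p,q)\ne(0,0)$ because $L>0$, and $H(0,\cdot,p,q)\le1$ with equality exactly at the zeros of $d$. By (C₀) there are just two of them. □

With $u_1,u_2$ fixed, define for all $y$

$$\alpha(y)=\frac{u_2L(y,u_1)-u_1L(y,u_2)}{u_2-u_1},\qquad \beta(y)=\frac{L(y,u_2)-L(y,u_1)}{u_2-u_1},$$

$$G(y,u)=L(y,u)-\alpha(y)-\beta(y)u,\qquad \rho(y)=\min_uG(y,u).$$

By construction and by Lemma 1,

$$G(y,u_1)=G(y,u_2)=0\ \text{ for all }y,\qquad G(0,u)>0\ \text{ for }u\ne u_1,u_2. \tag{4}$$

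By the growth condition, the sets $\{u:G(y,u)\le0\}$ are bounded, locally uniformly in $y$. Thus $\rho$ is well defined, continuous and nonpositive.

For small $h>0$ we have $u_1<x(h)/h<u_2$. The two broken lines

$$z_h^+(t)=\min\{u_2t,\ x(h)+u_1(t-h)\},\qquad z_h^-(t)=\max\{u_1t,\ x(h)+u_2(t-h)\}$$

then agree with $x$ at $t=0$ and at $t=h$.

**Lemma 2** *For small $h>0$ and either sign,*

$$\int_0^h\bigl[\alpha(z_h^\pm)-\alpha(x)\bigr]\,dt\ \ge\ \int_0^h\rho(x)\,dt. \tag{5}$$

*Proof.* Let $z=z_h^\pm$. The affine function $u\mapsto\rho(y)+\alpha(y)+\beta(y)u$ lies below $L(y,\cdot)$, hence below $\bar L(y,\cdot)$. Using this, then the minimality of $x$ together with $\bar L\le L$, and finally (4), we get

$$\int_0^h\bigl[\rho(x)+\alpha(x)+\beta(x)\dot x\bigr]dt\le\int_0^h\bar L(x,\dot x)\,dt\le\int_0^hL(z,\dot z)\,dt=\int_0^h\bigl[\alpha(z)+\beta(z)\dot z\bigr]dt.$$

The two terms containing $\beta$ cancel, since both equal $\int_0^{x(h)}\beta(y)\,dy$. □

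To pass to the limit in (5), note that differentiability of $x$ at $0$ gives

$$\frac{x(hs)}h\to vs,\qquad \frac{z_h^\pm(hs)}h\to\zeta^\pm(s)\qquad\text{as }h\downarrow0, \tag{6}$$

uniformly in $s\in[0,1]$. Here $\zeta^+(s)=\min\{u_2s,\,v+u_1(s-1)\}$ and $\zeta^-(s)=\max\{u_1s,\,v+u_2(s-1)\}$. Since $u_1<v<u_2$,

$$\zeta^-(s)<vs<\zeta^+(s),\qquad 0<s<1. \tag{7}$$

## 4 Proof of Theorem 1

We first check that the right-hand side of (5) is negligible.

**Lemma 3** *We have $\rho(y)=o(|y|)$ as $y\to0$.*

*Proof.* Choose $w(y)$ with $G(y,w(y))=\rho(y)$. By (4) and the mean value theorem,

$$0\ge\rho(y)\ge G(y,w(y))-G(0,w(y))=y\,G_y(\eta(y),w(y)),\qquad |\eta(y)|\le|y|.$$

As $y\to0$, the points $w(y)$ stay bounded. Each of their limit points $w$ satisfies $G(0,w)\le0$, so it is $u_1$ or $u_2$. By (4), the continuous function $G_y$ vanishes at $(0,u_1)$ and $(0,u_2)$. Hence $G_y(\eta(y),w(y))\to0$. □

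Divide (5) by $h^2$, substitute $t=hs$, and let $h\downarrow0$. From (6), Lemma 3 and the expansion $\alpha(y)=\alpha(0)+\alpha'(0)y+o(|y|)$ we obtain

$$\alpha'(0)\int_0^1\bigl(\zeta^\pm(s)-vs\bigr)\,ds\ge0.$$

By (7), one of these two integrals is positive and the other is negative. Therefore

$$0=\alpha'(0)=\frac{u_2L_y(0,u_1)-u_1L_y(0,u_2)}{u_2-u_1}. \tag{8}$$

This contradicts (2). Thus $E$ is empty, and Theorem 1 follows. □

## 5 Proof of Theorems 2 and 3

Relations (5) and (8) were derived from (C₀) alone, at an arbitrary point of $E$. Put

$$\gamma=\frac{u_2g(u_1)-u_1g(u_2)}{u_2-u_1}.$$

In Theorem 2 we have $\alpha=f+\gamma$ and $G(y,u)=G(0,u)$. In Theorem 3 we have $\alpha=\gamma f$ and $G(y,u)=f(y)G(0,u)/f(0)$, with $\gamma\ne0$ by (3). In both cases $\rho\equiv0$, and (8) gives $f'(0)=0$. Consequently $f''(0)<0$.

We claim that $v\ne0$. Otherwise $u_1<0<u_2$, which makes $\gamma>0$ in Theorem 3. So in both theorems $\alpha'(0)=0$ and $\alpha''(0)<0$. Dividing (5) by $h^3$ and using (6) with $v=0$, we get

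$$\frac{\alpha''(0)}2\int_0^1\zeta^+(s)^2\,ds\ge0,$$

which is impossible by (7).

In the original coordinates, we have shown that

$$f'(x(t))=0\quad\text{and}\quad\dot x(t)\ne0\qquad\text{for every }t\in E.$$

At such a point the function $f'\circ x$ vanishes and has the nonzero derivative $f''(x(t))\dot x(t)$. Every point of $E$ is therefore an isolated zero of $f'\circ x$. Hence $E$ is at most countable, and Theorems 2 and 3 follow. □
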